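# The Exact Smoothness Needed for Dimension-Free Ball Convergence of a Parametric Newton–Traub Family with Grid Divided Differences in $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ball convergence theorems aim to dispense with derivatives that a method does not use. We determine how far this is possible for the sixth-order Newton–Traub-like family with node $w=y+\alpha F(y)+\beta F(y)^2$, for fixed $(\alpha,\beta)\ne(0,0)$. The divided difference is a linear formula, chosen independently of $F$, in values of $F$ on the coordinate grid of $y$ and $w$. The operators act on $\mathbb R^n$ with the $\ell_p$ norm and obey fixed bounds of smoothness $s>1$, and the radius must be independent of $n$. Put $s_*=p$ if $\alpha\ne0$ and $s_*=(p+1)/2$ if $\alpha=0$. If $s\ge s_*$, a divided difference using $n+2$ values gives such a radius, with order six when also $s\ge2$. If $s<s_*$, no formula of this kind does, even with $\exp(n^c)$ values for some $c>0$. For the classical coordinatewise divided difference and $p<\infty$, a ball is guaranteed, uniformly in $n$ or in $\ell_p$ itself, exactly when $s>s_*$ and either $\alpha=0$ or $p<2$. Derivatives absent from the method can therefore be indispensable. In $\ell_{12}$, with $\alpha=0$ and the classical divided difference, seven bounded derivatives guarantee a ball of convergence and six do not.

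**Keywords:** ball convergence; parametric family of methods; divided difference; smoothness threshold; dimension dependence

## 1. Introduction

Let $X$ be either $\ell_p^n$, that is, $\mathbb R^n$ with the $p$-norm, $1\le p\le\infty$, or the real sequence space $\ell_p$ with $p<\infty$. Denote its unit vectors by $e_j$, and let $T\subset X$ be an open ball. We are concerned with approximating a solution $\xi$ of

$$F(x)=0, \tag{1}$$

where $F:T\to X$ is Fréchet differentiable and $F'(\xi)$ is invertible. Chicharro, Cordero, Garrido and Torregrosa [1] proposed the family

$$\begin{aligned} y_k&=x_k-F'(x_k)^{-1}F(x_k),\\ z_k&=y_k-[w_k,y_k;F]^{-1}F(y_k),\\ x_{k+1}&=z_k-[w_k,y_k;F]^{-1}F(z_k),\end{aligned} \tag{2}$$

where

$$w_k=y_k+\alpha F(y_k)+\beta F(y_k)^2,\qquad(\alpha,\beta)\ne(0,0), \tag{3}$$

and the square is taken coordinatewise. They obtained order six in $\mathbb R^n$ by Taylor expansion.

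Regmi, Argyros, Argyros and George [2] objected that this proof needs seven derivatives, although (2) contains only one. They gave a ball convergence theorem in Banach spaces under conditions on $F'$ and on the divided difference. Their examples use the mean $\int_0^1F'(y+t(w-y))\,dt$, which inherits the required estimates from $F'$.

However, the purpose of the divided difference in (2) is to replace further derivatives by values of $F$. With $h=w-y$, the classical coordinatewise formula [3] is

$$[w,y;F]e_j=\frac1{h_j}\Big(F\big(y+\textstyle\sum_{i\le j}h_ie_i\big)-F\big(y+\sum_{i<j}h_ie_i\big)\Big). \tag{4}$$

Another choice is the forward difference with a rank-one correction of Broyden's type [4]:

$$V_Fe_j=\frac{F(y+h_je_j)-F(y)}{h_j},\qquad [w,y;F]=V_F+\big(F(w)-F(y)-V_Fh\big)h^*. \tag{5}$$

Here $h^*$ is a functional with $h^*(h)=1$ and $\|h^*\|=1/\|h\|$. A quotient with $h_j=0$ is read as a partial derivative, and the correction is omitted if $h=0$. Both formulas satisfy $[w,y;F]h=F(w)-F(y)$.

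More generally, a *grid rule* on $\mathbb R^n$ is a rule that, whenever all $h_j\neq0$, has the form

$$[w,y;F]=\sum_{a=1}^NF\Big(y+\sum_j\zeta_{a,j}h_je_j\Big)\,\omega_a \tag{6}$$

and returns $F'$ for affine $F$. The distinct vectors $\zeta_a\in\{-1,0,1\}^n$, called nodes, and the row vectors $\omega_a$ may depend on $y$ and $w$, but not on $F$. This class contains (4) in any order of the coordinates, its symmetrized form [5], formula (5), and central differences.

The concern of [2] now becomes a precise question. How smooth must $F$ be for method (2), computed in this way, to have a ball of convergence that does not shrink with the dimension?

We show that the threshold is $p$ derivatives if $\alpha\ne0$ and $(p+1)/2$ derivatives if $\alpha=0$, with fractional orders understood in the Hölder sense. Formula (5) attains it, and no grid rule with polynomially many nodes does better (Theorem 1). Formula (4) needs strictly more than the threshold, and for $\alpha\neq0$ and $p\ge2$ no finite order of smoothness is enough for it (Theorem 2). Thus, using only the squared residual in (3) halves the smoothness required beyond the first derivative.

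The closest earlier estimates that we know concern particular formulas. They include bounds for forward differences in the $\ell_1$ norm [4] and the Euclidean norm [6], and a Euclidean bound with a factor $\sqrt n$ for (4) [7]. Powers of the residual were used in [8] to preserve the order in a fixed dimension. The recent results [9,10] concern the maximal order and not the radius. We know of no earlier lower bound on smoothness that holds for all rules (6) of polynomial size.

Several of our tools are borrowed.

- The partitions of unity in Theorem 1 are in the spirit of Lipschitz extension from finite sets [11], and the trace argument is customary for projection constants.
- The positive part of Theorem 2 combines Rademacher–Menshov bisection with the comparison of Taylor polynomials used in rough integration [12].
- The quadratic example is the Hilbert matrix example for triangular truncation [13], whose logarithm also appears in coordinate descent [14].
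- The smoothness of the $\ell_p$ norm is classical [15].

Section 2 contains the convergence analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Convergence Analysis of Method (2)

Fix $p$, $\alpha$, $\beta$ and numbers $s>1$ and $K,M>0$. Define

$$m=\begin{cases}1,&\alpha\ne0,\\2,&\alpha=0,\end{cases}\qquad s_*=1+\frac{p-1}m, \tag{7}$$

so that $s_*=\infty$ for $p=\infty$. Set
$$d=\lceil s\rceil-1,\qquad\theta=s-d,\qquad\sigma=s-1,\qquad\tau=\min\{s,2\},$$
and let $p'$ be the conjugate exponent. The letters $c$ and $C$ denote positive constants that depend only on the fixed data, never on the dimension.

Derivatives carry the multilinear operator norm. For a $C^d$ map $g$ on an open convex set, let $\|g\|_s$ be the largest of the numbers $\sup\|g^{(l)}\|$, $0\le l\le d$, and the $\theta$-Hölder constant of $g^{(d)}$. Leibniz's rule gives $\|g_1g_2\|_s\le C\|g_1\|_s\|g_2\|_s$.

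Let $S(x,r)$ denote the open ball, and take $T=S(\xi,1)$. We use the conditions (A):

**(a₁)** $F:T\to X$ satisfies $F(\xi)=0$, the operator $F'(\xi)$ is invertible, and $\|F'(\xi)\|\le M$.

**(a₂)** The map $E(x)=F'(\xi)^{-1}F(x)-(x-\xi)$ satisfies $\|E\|_s\le K$ on $T$.

Then $E(\xi)=0$ and $E'(\xi)=0$. For $x,x+q\in T$ and $1\le l\le d$, Taylor's formula gives

$$\Big\|E^{(l)}(x+q)-\sum_{i=0}^{d-l}\frac1{i!}E^{(l+i)}(x)q^i\Big\|\le K\|q\|^{s-l}, \tag{8}$$

$$\|E'(x+q)-E'(x)\|\le K\|q\|^{\tau-1}. \tag{9}$$

We say that the method *converges from* $x_0$ if all steps of (2) and (3) are defined and $x_k\to\xi$. For a given rule, the radius $\rho_n$ is the supremum of the $r\in[0,1]$ such that the method converges from every $x_0\in S(\xi,r)$, for every $F$ satisfying (A) on $\ell_p^n$.

For $p<\infty$, increments are measured by
$$|h|=\Big(\sum_j|h_j|^{p/m}\Big)^{m/p}\ge\|h\|.$$

**Lemma 1.** *Let $p<\infty$, assume (A), and use (4) or (5). Suppose that*

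$$\|[y+h,y;E]-E'(y)\|\le C|h|^{\tau-1}\quad\text{whenever }\|y-\xi\|<\tfrac12,\ |h|\le\tfrac12. \tag{10}$$

*Then there is $\rho>0$, depending only on the fixed data, such that the method converges from every $x_0\in S(\xi,\rho)$ and*

$$\|x_{k+1}-\xi\|\le C\|x_k-\xi\|^{\tau(2\tau-1)}\le\tfrac12\|x_k-\xi\|. \tag{11}$$

*The exponent is six when $s\ge2$.*

**Proof.** Put $G=F'(\xi)^{-1}F$. If $\|A-I\|\le\eta\le1/2$, then
$$x-A^{-1}G(x)-\xi=A^{-1}\big((A-I)(x-\xi)-E(x)\big),$$
so

$$\|x-A^{-1}G(x)-\xi\|\le2\big(\eta+K\|x-\xi\|^{\tau-1}\big)\|x-\xi\|. \tag{12}$$

Let $r_x,r_y,r_z$ be the distances of $x_k,y_k,z_k$ from $\xi$, with $r_x$ small. Taking $A=G'(x_k)$ gives $r_y\le4Kr_x^\tau$. Since $\|F(y_k)\|\le M(1+K)r_y$, formula (3) gives $|w_k-y_k|\le Cr_y^m$.

By (9) and (10), the operator $A=[w_k,y_k;G]=I+[w_k,y_k;E]$ satisfies $\|A-I\|\le Cr_y^{\tau-1}$. Two more applications of (12) give $r_z\le Cr_y^\tau$ and $\|x_{k+1}-\xi\|\le Cr_y^{2\tau-1}$. For small $\rho$, induction proves (11). □

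The *width* of a finite family $(q_j)$ in $X$ is the infimum of $\sum_i\|H_i\|$ over all finite representations $q_j=\sum_i\eta_{ij}H_i$ with $H_i\in X$ and $|\eta_{ij}|\le1$. It is subadditive under addition of families.

**Lemma 2.** *(a) If $(q_j)$ has width $W$ and $U$ is a bounded $(l+1)$-linear map on $X$, then for every $v\in X$,*
$$\Big\|\sum_jU(q_j,\dots,q_j,v_je_j)\Big\|\le\|U\|\,W^l\,\|v\|.$$

*(b) Suppose that $g_1,\dots,g_R\in X$ have disjoint supports and that each $q_j$ is one of them multiplied by a number in $[-1,1]$. Then $W\le\|g_1+\dots+g_R\|$.*

**Proof.** For any representation, the sum in (a) equals
$$\sum_{i_1,\dots,i_l}U\Big(H_{i_1},\dots,H_{i_l},\sum_j\eta_{i_1j}\cdots\eta_{i_lj}v_je_j\Big),$$
and the last argument has norm at most $\|v\|$.

For (b), put $H_\epsilon=2^{-R}\sum_b\epsilon_bg_b$ for $\epsilon\in\{\pm1\}^R$. Then $g_a=\sum_\epsilon\epsilon_aH_\epsilon$ and $\sum_\epsilon\|H_\epsilon\|=\|\sum_bg_b\|$. □

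The next lemma turns one large divided difference into a failure of the method. Fix $\mu\in(0,M]$ with $|\alpha|\mu\le1/10$, and let $\psi(t)=\alpha\mu t+\beta\mu^2t^2$ act coordinatewise. There are $\kappa,\varepsilon_0>0$ such that

$$\kappa|t|^m\le|\psi(t)|\le\min\{2\kappa|t|^m,\ |t|/5\}\qquad(|t|\le\varepsilon_0). \tag{13}$$

**Lemma 3.** *After decreasing $\varepsilon_0$, there is a constant $C_1$ such that the following holds for every grid rule. Let $u\in\ell_p^n$ have no zero coordinate, with $\|u\|=\varepsilon\le\varepsilon_0$. Let $f:S(0,1)\to\mathbb R$ satisfy*
$$\|f\|_s\le1,\qquad\Lambda:=\|[u+\psi(u),u;f]\|\ge C_1\varepsilon^{-s}.$$
*Then there is an $F$ satisfying (A), with $\xi=0$ and $F'(0)=\mu I$, for which $[w_0,y_0;F]$ is singular for all $x_0$ in a nonempty open subset of $S(0,C\varepsilon^{1/s})$.*

**Proof.** Write $\lambda=[u+\psi(u),u;f]$ and choose a unit vector $v$ with $\lambda v=\Lambda$. Choose a functional $\ell$ with $\ell(u)=1$ and $\|\ell\|=1/\varepsilon$. Fix a smooth $\chi$ that equals one on $[3/4,5/4]$ and vanishes outside $(1/2,3/2)$. Put $r=C_2\varepsilon^{1/s}$ and
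$$E(x)=-\chi\big(\varepsilon\ell(x)/r\big)u-\Lambda^{-1}\chi(\ell(x))\big(f(x)-f(u)\big)v,\qquad F(x)=\mu\big(x+E(x)\big).$$
For $\varepsilon,r<1$ we have $\|E\|_s\le C\varepsilon r^{-s}+C\varepsilon^{-s}/\Lambda$. Choose $C_1$ and $C_2$ so that this is at most $K$, and then $\varepsilon_0$ so that $3\varepsilon\le r<1$. Since $E$ vanishes near $0$, conditions (A) hold.

Near the point $(r/\varepsilon)u$ we have $F(x)=\mu(x-u)$. Every $x_0$ near that point therefore gives $y_0=u$, $F(y_0)=\mu u$ and $w_0=u+\psi(u)$.

At each point used in (6), estimate (13) gives $|\ell(x)-1|\le1/5$. There $E=-\Lambda^{-1}(f-f(u))v$. Hence $[w_0,y_0;F]=\mu(I-\Lambda^{-1}v\lambda)$, which annihilates $v$. □

We can now prove the main result.

**Theorem 1.** *Let $1\le p\le\infty$ and $s>1$.*

*(a) If $s\ge s_*$, then formula (5), which has at most $n+2$ nodes, gives $\inf_n\rho_n>0$. The conclusion of Lemma 1 holds in every $\ell_p^n$ and in $\ell_p$.*

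*(b) If $s<s_*$, there are $c,C>0$ such that every grid rule on $\mathbb R^n$ with at most $\exp(n^c)$ nodes has $\rho_n\le Cn^{-c}$.*

**Proof.** (a) For finitely supported $v$,
$$(V_E-E'(y))v=\int_0^1\sum_j\big(E'(y+th_je_j)-E'(y)\big)v_je_j\,dt.$$
The family $(th_je_j)$ has width at most $\|h\|$ by Lemma 2(b). By (8) and Lemma 2(a), the integrand has norm at most
$$K\sum_{l=1}^{d-1}\|h\|^l\|v\|+K\sum_j|h_j|^\sigma|v_j|.$$
The hypothesis $s\ge s_*$ means that $\sigma p'\ge p/m$. Hölder's inequality therefore bounds the last sum by $|h|^\sigma\|v\|$. Thus $\|V_E-E'(y)\|\le dK|h|^{\tau-1}$; in $\ell_p$ the operator extends by density.

By (9), the correction in (5) has norm at most $(d+1)K|h|^{\tau-1}$. So (10) holds with constant $(2d+1)K$, and Lemma 1 applies.

(b) We may assume that $n$ is large. Let $0<\varepsilon\le\varepsilon_0$, and put
$$u=\varepsilon n^{-1/p}(1,\dots,1),\qquad\delta=\psi(\varepsilon n^{-1/p}).$$
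At $y=u$ and $w=u+\psi(u)$, the rule evaluates $F$ at the points $u+\delta\zeta_a$, $1\le a\le N$. Define
$$Dg=\delta\sum_ag(\zeta_a)\omega_a.$$
Since the rule is exact on affine maps, $D$ annihilates constants and sends the identity map to $I$. We shall split the identity map into scales and show that $D$ is large on one of them.

*Step 1. Partitions of unity.* Set
$$P=2s,\qquad L=1+\log N,\qquad J=\lceil\log_2n\rceil,\qquad\Gamma=\max\{1,n^{1/P-1/p}\},$$
so that $\|z\|_P\le\Gamma\|z\|$. Let $\eta(t)$ be $e^{-t}$ times a translate of a fixed smooth cutoff with values in $[0,1]$, equal to one for $t\le L-1$ and to zero for $t\ge L$. Then $\eta(0)=1$ and $|\eta^{(l)}|\le C(\eta+1/N)$ for $l\le d+1$.

For $0\le\nu\le J$, put
$$\phi_{\nu,a}(z)=\eta\big(L2^{-\nu}\|z-\zeta_a\|_P^P\big),\qquad\Sigma_\nu=\sum_a\phi_{\nu,a},\qquad\Delta_\nu=\frac{2^{\nu/P}}{L\Gamma}.$$
Since $d+1<P$, the function $\|z\|_P^P$ is of class $C^{d+1}$. By Hölder's inequality, its $l$th derivative has norm at most $C\Gamma^l\|z\|_P^{P-l}$ on $\ell_p^n$.

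The function $\phi_{\nu,a}$ vanishes unless $\|z-\zeta_a\|_P^P<2^\nu$. On its support, the argument of $\eta$ thus has $l$th derivative at most $C\Delta_\nu^{-l}$ for $1\le l\le d+1$. The chain rule gives $\|\phi_{\nu,a}^{(l)}\|\le C\Delta_\nu^{-l}(\phi_{\nu,a}+1/N)$ pointwise, and hence
$$\sum_a\|\phi_{\nu,a}^{(l)}(z)\|\le C\Delta_\nu^{-l}\big(1+\Sigma_\nu(z)\big),\qquad0\le l\le d+1.$$

Fix a smooth $\Xi$ on $[0,\infty)$ with $\Xi(t)=1/t$ for $t\ge1$. Since $|\Xi^{(i)}(t)|\le C(1+t)^{-i-1}$, the chain rule gives $\|(\Xi\circ\Sigma_\nu)^{(l)}\|\le C\Delta_\nu^{-l}/(1+\Sigma_\nu)$. The functions $\pi_{\nu,a}=\phi_{\nu,a}\,\Xi(\Sigma_\nu)$ therefore satisfy

$$\sum_a\|\pi_{\nu,a}^{(l)}(z)\|\le C\Delta_\nu^{-l}\qquad(z\in\mathbb R^n,\ 0\le l\le d+1). \tag{14}$$

At every node we have $\Sigma_\nu\ge1$, so $\sum_a\pi_{\nu,a}=1$ there. Moreover, $\pi_{0,a}(\zeta_b)$ is one for $a=b$ and zero otherwise. Finally, set $\pi_{J+1,1}\equiv1$ and $\pi_{J+1,a}\equiv0$ for $a>1$.

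*Step 2. The trace.* Let $g_{\nu ab}=\pi_{\nu,a}\pi_{\nu+1,b}$. At every node $z$, telescoping gives
$$z-\zeta_1=\sum_{\nu=0}^J\sum_{a,b}g_{\nu ab}(z)(\zeta_a-\zeta_b).$$
Applying $D$ and taking the trace, we obtain

$$n=\sum_{\nu=0}^J\sum_{a,b}(Dg_{\nu ab})(\zeta_a-\zeta_b). \tag{15}$$

If $Dg_{\nu ab}\ne0$, then $g_{\nu ab}(z)\ne0$ at some node $z$. Integer vectors satisfy $\|\cdot\|_2^2\le\|\cdot\|_P^P$, so
$$\|z-\zeta_a\|_2\le2^{\nu/2},\qquad\|z-\zeta_b\|_2\le2\cdot2^{\nu/2}.$$
For $\nu=J$, the second bound holds because the nodes have Euclidean diameter at most $2\sqrt n$. By (15), there is a level $\nu$ with
$$\sum_{a,b}\|Dg_{\nu ab}\|_2\ge\frac{n\,2^{-\nu/2}}{3(J+1)}.$$

By Khintchine's inequality, the mean of $|\lambda v|$ over $v\in\{\pm1\}^n$ is at least $\|\lambda\|_2/2$ for every row vector $\lambda$. Hence we can choose $v\in\{\pm1\}^n$ and signs $\epsilon_{ab}$ so that $g=\sum_{a,b}\epsilon_{ab}g_{\nu ab}$ satisfies
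$$(Dg)v\ge\frac{n\,2^{-\nu/2}}{6(J+1)}.$$
By (14) and Leibniz's rule, $\|g^{(l)}\|\le C\Delta_\nu^{-l}$ for $0\le l\le d+1$.

*Step 3. Rescaling.* Put $r=|\delta|\Delta_\nu$ and $f(x)=r^sg((x-u)/\delta)$. Then $r\le2|\delta|n^{1/p}\le1$, and $\|f^{(l)}\|\le Cr^{s-l}$ for $l\le d+1$. In particular,
$$\|f^{(d)}(x+q)-f^{(d)}(x)\|\le C\min\{r^\theta,\ r^{\theta-1}\|q\|\}\le C\|q\|^\theta,$$
so $\|f\|_s\le C$.

The choice $P=2s$ gives $\Delta_\nu^s=2^{\nu/2}(L\Gamma)^{-s}$, and the dependence on $\nu$ cancels. Using $\|v\|=n^{1/p}$ and (13), we find
$$\|[w,y;f]\|\ge\frac{|\delta|^\sigma n^{1-1/p}}{6(J+1)(L\Gamma)^s}\ge\frac{c\,\varepsilon^{m\sigma}n^\gamma}{L^s\log n},$$
where
$$\gamma=\min\Big\{1-\frac{1+m\sigma}p,\ \frac12-\frac{(m-1)\sigma}p\Big\}.$$
Both entries are positive, because $s<s_*$ and $m\le2$.

Suppose that $\log N\le n^{\gamma/(2s)}$, and take $\varepsilon=n^{-\gamma/(8s)}$. Since $m\sigma+s<3s$,
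$$\varepsilon^s\|[w,y;f]\|\ge c\,n^{\gamma/8}/\log n\to\infty.$$
Lemma 3 applies to a fixed multiple of $f$ and gives $\rho_n\le Cn^{-\gamma/(8s^2)}$. Thus (b) holds with $c=\gamma/(8s^2)$. □

Next, we treat the classical formula. For $p=\infty$ it is already covered by Theorem 1(b). In $\ell_p$, formula (4) denotes the bounded operator with the stated columns, when there is one.

**Theorem 2.** *Let $1\le p<\infty$ and $s>1$, and use (4). The following are equivalent:*

*(i) $\inf_n\rho_n>0$;*

*(ii) for every $F$ satisfying (A) on $\ell_p$, the method converges from all points of some neighborhood of $\xi$;*

*(iii) $s>s_*$, and either $\alpha=0$ or $p<2$.*

*In that case the conclusion of Lemma 1 holds in every $\ell_p^n$ and in $\ell_p$.*

**Proof.** *Sufficiency.* Assume (iii). We prove (10). If $m=1$, then $p<2$, so we may replace $s$ by $\min\{s,2\}$ and assume that $d=1$.

Fix $t\in[0,1]$ and put $q_j=\sum_{i<j}h_ie_i+th_je_j$. Column $j$ of $[y+h,y;E]$ is the mean over $t$ of $E'(y+q_j)e_j$. It therefore suffices to bound
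$$\sum_{j=1}^n\big(E'(y+q_j)-E'(y)\big)v_je_j$$
by $C|h|^{\tau-1}\|v\|$, uniformly in $n$ and $t$.

Give the index $j$ the weight $|h_j|^{p/m}$. Every nonempty interval $B$ of indices has a *pivot* such that the parts to its left and to its right each carry at most half the weight of $B$. The nonempty parts are the children of $B$. Starting from $\{1,\dots,n\}$ at level zero, we obtain a finite tree in which every index is a pivot exactly once. Level $\nu$ has at most $2^\nu$ disjoint intervals. For each of them, the restriction $h_B$ of $h$ satisfies
$$\|h_B\|\le\delta_\nu:=2^{-\nu m/p}|h|.$$

Put $y_B=y+\sum_{i<\min B}h_ie_i$. We claim that, for $m=2$ and $B$ at level $\nu$,

$$\text{the family }(y+q_j-y_B)_{j\in B}\text{ has width at most }C\delta_\nu. \tag{16}$$

To see this, follow the intervals containing $j$ from $B$ down to the one whose pivot is $j$. The vector $y+q_j-y_B$ is a sum over these intervals. Each contributes a multiple of the restriction of $h$ to its left part and a multiple of the restriction of $h$ to its pivot, with factors in $[0,1]$. At level $i$ there are at most $2^{i-\nu}$ intervals inside $B$. Applying Lemma 2(b) twice at each level bounds the width by
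$$2\sum_{i\ge\nu}2^{(i-\nu)/p}\delta_i=2\delta_\nu\sum_{i\ge0}2^{-i/p},$$
which proves (16). For $m=1$ no width is needed below, since $d=1$.

Let $\Pi_B$ be the Taylor polynomial of $E'$ of degree $d-1$ at $y_B$. If $B_0\supset\dots\supset B_i$ are all the intervals containing $j$, then
$$E'=\Pi_{B_0}+\sum_{\nu<i}(\Pi_{B_{\nu+1}}-\Pi_{B_\nu})+(E'-\Pi_{B_i}).$$
Evaluate this at $y+q_j$, subtract $E'(y)$, apply it to $v_je_j$, and sum over $j$. Three kinds of terms result.

- The root contributes at most $C\sum_{l=1}^{d-1}|h|^l\|v\|$, by (16) and Lemma 2(a).
- Let $B'$ be a child of an interval $B$ at level $\nu$. By (8), the coefficient of degree $l$ of $\Pi_{B'}-\Pi_B$, expanded at $y_{B'}$, has norm at most $K\delta_\nu^{\sigma-l}$. By (16) and Lemma 2(a), the sum over $j\in B'$ contributes at most $C\delta_\nu^\sigma\|v_{B'}\|$.
- The pivot $j$ of an interval at level $\nu$ contributes a remainder of at most $K\delta_\nu^\sigma|v_j|$, by (8).

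At level $\nu$, Hölder's inequality gives $\sum_B\|v_B\|\le2^{\nu/p'}\|v\|$. The last two kinds of terms therefore total at most
$$C|h|^\sigma\|v\|\sum_{\nu\ge0}2^{-\nu(m\sigma-p+1)/p}.$$
The series converges because $s>s_*$. This proves (10), and Lemma 1 gives (i) and (ii).

*Necessity.* Assume that (iii) fails. We show that Lemma 3 applies with arbitrarily small $\varepsilon$. For $s<s_*$ this was done in Theorem 1(b).

In the two remaining cases we fix $\varepsilon\le\varepsilon_0$. We construct $u$ and $f$ with $\|u\|=\varepsilon$ and $\|f\|_s\le C$ for which $\lambda=[u+\psi(u),u;f]$ has arbitrarily large norm. Since $\lambda$ depends continuously on $u$, zero coordinates of $u$ can afterwards be perturbed away. In both cases $n=2R$, and the coordinates are ordered as $x=(a_1,c_1,\dots,a_R,c_R)$.

*Case 1: $\alpha\ne0$ and $p\ge2$.* Let
$$f(x)=R^{2/p-1}\sum_{i\ne j}\frac{a_ic_j}{j-i}.$$
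Hilbert's inequality bounds the sum in modulus by $\pi\|a\|_2\|c\|_2$. Hence $|f(x)|\le\pi\|a\|_p\|c\|_p$, and $\|f\|_s\le C$ on the unit ball.

Let $u$ have $a_i=\varepsilon R^{-1/p}$ and $c=0$. Let $v$ be the unit vector with $a=0$ and $c_j=R^{-1/p}$. Antisymmetry gives $f'(u)v=0$, so

$$\lambda v=R^{1/p-1}\psi(\varepsilon R^{-1/p})\sum_{i<j}\frac1{j-i}=R^{1/p}\psi(\varepsilon R^{-1/p})\sum_{i=2}^R\frac1i. \tag{17}$$

By (13) with $m=1$, this is unbounded as $R\to\infty$.

*Case 2: $s=s_*$.* Here $m\sigma=p-1>0$ and $s\le p$. We use the smaller norm
$$\|x\|_\circ=\max\{\|a\|_{2p},\|c\|_p\}\le\|x\|.$$
Bounds on $\|f\|_s$ computed in this norm imply the same bounds in $\ell_p^n$.

First we construct a bump. The values of the $d$th derivative of $|t|^p$ at $t$ and $t'$ differ by at most $C(|t|+|t'|)^{p-s}|t-t'|^\theta$. By Hölder's inequality, the function $\|c\|_p^p$ therefore has $\|\cdot\|_s\le C$ on $\{\|x\|_\circ<2\}$. The same argument applies to $\|a\|_{2p}^{2p}$. Compose both functions with a smooth cutoff equal to one on $[0,1/2]$ and to zero on $[1,\infty)$, and multiply the results. This gives a function $\Theta$ with $\|\Theta\|_s\le C$, equal to one for $\|x\|_\circ\le1/2$ and to zero for $\|x\|_\circ\ge1$.

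Let $R=b^J$, where $J$ is arbitrary and the integer $b\ge2$ is fixed below. For $1\le\nu\le J$, split $\{1,\dots,R\}$ into $b^\nu$ equal consecutive blocks of level $\nu$. Let $\nu(i)$ be the least level at which $i$ starts a block.

Let $u$ have $c=0$ and $a_i=tb^{-\nu(i)/p}$, with $t>0$ chosen so that $\|u\|=\varepsilon$. At most $b^\nu$ indices have $\nu(i)=\nu$, so $t\ge\varepsilon J^{-1/p}$.

Let $Q_i$ be obtained from $u$ by adding $\psi(a_l)$ to $a_l$ for all $l\le i$. The entry of $\lambda$ in position $c_i$ is $\partial f(Q_i)/\partial c_i$. Put
$$Q_B=Q_{\min B},\qquad r_\nu=\frac\kappa3\big(tb^{-\nu/p}\big)^m.$$

Let $B$ be a block of level $\nu$. Its indices other than the first have levels $\nu+j$ with $j\ge1$, and there are at most $b^j$ of them for each $j$. For $i\in B$, estimate (13) gives
$$\|Q_i-Q_B\|_\circ^{2p}\le\sum_{j\ge1}b^j\big(6r_\nu b^{-jm/p}\big)^{2p}\le\frac{(6r_\nu)^{2p}}{b-1}.$$
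Fix $b$, depending only on $p$, so large that the first two inequalities below hold:

$$r_{\nu+1}\le r_\nu/16,\qquad\|Q_i-Q_B\|_\circ\le r_\nu/8\quad(i\in B),\qquad\|Q_B-Q_{B'}\|_\circ\ge3r_\nu. \tag{18}$$

In the third, $B'\neq B$ is another block of level $\nu$. It follows from (13) by looking at the first coordinate of the later block.

For a block $B$ of level $\nu$, define
$$\ell_B(x)=(\#B)^{-1/p'}\sum_{i\in B}c_i,\qquad f_B(x)=r_\nu^s\,(\Theta\ell_B)\Big(\frac{x-Q_B}{r_\nu}\Big),$$
and let $f=\sum_Bf_B$, summed over all levels. The functionals $\ell_B$ have norm one. Thus $\|f_B^{(l)}\|\le Cr_\nu^{s-l}$ for $l\le d$, and $f_B^{(d)}$ has $\theta$-Hölder constant at most $C$. Within a level the supports are disjoint. Summing geometric series bounds $f$ and its first $d$ derivatives by $C$.

For the Hölder constant, let $\|x-x'\|_\circ=\delta$. The levels with $r_\nu<4\delta$ contribute at most $C\sum r_\nu^\theta\le C\delta^\theta$ to $\|f^{(d)}(x)-f^{(d)}(x')\|$.

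Now let $r_\nu\ge4\delta$. The function $f_B$ is affine within distance $r_\nu/2$ of $Q_B$ and zero beyond distance $r_\nu$. So it contributes only if $x$ lies in the shell
$$r_\nu/4\le\|x-Q_B\|_\circ\le5r_\nu/4.$$
These shells are pairwise disjoint. Within one level this follows from (18). The shell of a deeper block lies within $r_\nu/8+5r_\nu/64<r_\nu/4$ of the center of its ancestor at level $\nu$, so it misses all shells of that level. Hence at most one such block contributes, and $\|f\|_s\le C$ independently of $J$.

Near $Q_i$, only the functions $f_B$ with $i\in B$ are nonzero, and their factors $\Theta$ equal one. Consequently,
$$\frac{\partial f}{\partial c_i}(Q_i)=R^{-1/p'}\sum_{\nu=1}^Jr_\nu^\sigma b^{\nu/p'}.$$
Since $m\sigma/p=1/p'$, all terms of the sum are equal, and
$$\|\lambda\|\ge(\kappa/3)^\sigma t^{p-1}J\ge(\kappa/3)^\sigma\varepsilon^{p-1}J^{1/p}\to\infty\qquad(J\to\infty).$$

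*Conclusion.* In every case, Lemma 3 gives maps $F_i=\mu(I+E_i)$ on spaces $\ell_p^{n_i}$ for which the method breaks down at starting points with norms tending to zero. Thus (i) fails.

Split the coordinates of $\ell_p$ into consecutive groups of sizes $n_i$, and let $E$ act as $E_i$ on group $i$. The uniform Taylor remainder bounds show that $E$ is of class $C^d$ with block diagonal derivatives. The norm of a block diagonal multilinear map on $\ell_p$ is the supremum of the norms of its blocks, and $\|E(x)\|\le K\|x\|$. Hence $F=\mu(I+E)$ satisfies (A).

Started at the bad point in group $i$, the method produces the same $y_0$, $w_0$ and null vector as it does for $F_i$. These points tend to $\xi=0$, so (ii) fails. □

**Remark 1.** (a) The failure in Lemma 3 does not depend on exact singularity. Adding a small multiple of $\ell$ to $f$, we may assume that $\lambda u\ne0$. Replace $\Lambda$ in the definition of $E$ by a slightly larger $\Lambda'$. The divided difference is then invertible, but $z_0=-(\Lambda'-\Lambda)^{-1}(\lambda u)v$ lies outside $T$.

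(b) There is no conflict with [2], where estimates for the divided difference are hypotheses. Our results show how much smoothness such hypotheses conceal when the divided difference is computed from grid values. In a fixed dimension, (9) alone gives (10) for (4) and (5), with a constant depending on $n$.

(c) Theorem 1(b) makes no claim about rules that are randomized, nonlinear in $F$, or allowed to use derivatives or points off the grid.

## 3. Numerical Examples

The values below follow directly from the formulas of Section 2.

**Example 1.** The table lists the orders $s>1$ for which the radius is bounded below independently of $n$. "Best rule" refers to grid rules with polynomially many nodes.

| $p$ | $\alpha\ne0$, best rule | $\alpha\ne0$, formula (4) | $\alpha=0$, best rule | $\alpha=0$, formula (4) |
|---|---|---|---|---|
| $1$ | all | all | all | all |
| $3/2$ | $s\ge3/2$ | $s>3/2$ | $s\ge5/4$ | $s>5/4$ |
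| $2$ | $s\ge2$ | none | $s\ge3/2$ | $s>3/2$ |
| $3$ | $s\ge3$ | none | $s\ge2$ | $s>2$ |
| $12$ | $s\ge12$ | none | $s\ge13/2$ | $s>13/2$ |
| $\infty$ | none | none | none | none |

Take $X=\ell_{12}$, $\alpha=0$ and formula (4). Theorem 2 with $s=7$ gives a ball of sixth-order convergence for every $F$ that satisfies (a₁) and has seven bounded derivatives on $T$. With $s=13/2$, it gives an $F$ that satisfies (a₁), has six bounded continuous derivatives, and has no ball of convergence.

**Example 2.** Let $1\le p\le3$, $s=2$, $K=M=1$, $\alpha=0$ and $\beta=1/10$, and use (5). Then (10) holds with constant $3$. For $r_x\le1/5$, the proof of Lemma 1 gives
$$r_y\le4r_x^2,\qquad|h|\le0.4\,r_y^2,\qquad\|A-I\|\le1.2\,r_y,\qquad r_z\le4.4\,r_y^2,$$
and therefore
$$\|x_{k+1}-\xi\|\le17r_y^3\le1088\,\|x_k-\xi\|^6.$$
Since $1088<5^5$, we have $\rho_n\ge1/5$. From any point of $S(\xi,1/5)$, three iterations reduce the error below $10^{-20}$, in every dimension.

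**Example 3.** Let $p=2$, and evaluate (17) for $R=10^2,10^4,10^6$. For $\psi(t)=t/10$, the values are approximately $0.419\varepsilon$, $0.879\varepsilon$ and $1.339\varepsilon$. For $\psi(t)=t^2/10$, they are approximately $0.0419\varepsilon^2$, $0.00879\varepsilon^2$ and $0.00134\varepsilon^2$. On the same quadratic function, this error of (4) grows with the dimension for the linear node and decays for the squared node.

## 4. Conclusions

We determined the smoothness needed for the family (2)–(3) to have a dimension-free ball of convergence in the $\ell_p$ norm. Among linear grid rules of polynomial size, the exact requirement is $s\ge p$ for $\alpha\ne0$ and $s\ge(p+1)/2$ for $\alpha=0$. For the classical coordinatewise formula the inequalities become strict, and $\alpha\neq0$ additionally requires $p<2$.

In particular, a Lipschitz condition on the first derivative suffices for some such rule exactly when $p\le2$ if $\alpha\ne0$, and exactly when $p\le3$ if $\alpha=0$. In those ranges it also yields order six. Beyond them, further smoothness is necessary, even though the method uses no higher derivative.
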